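# Orthogonal Initialization Trains Nonlinear Recurrent Networks at Width Polylogarithmic in the Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal initialization is a standard remedy for the difficulty of learning long-term dependencies. Existing convergence guarantees for nonlinear recurrent networks nevertheless need a width polynomial in the sequence length $T$. The obstacle is that a single random matrix is reused at every step. We prove that a tanh network with a random orthogonal recurrent matrix follows its infinite-width kernel recursion, with small *relative* error, for $\exp(m^{c})$ steps at width $m$. The inputs need only satisfy a non-resonance condition, which holds for sparse sequences, and for every dataset after a random sign encoding. Consequently, gradient descent fits arbitrary labels across a delay of length $T$ at width $\mathrm{polylog}(T)$, in a number of iterations independent of $T$. On the same task, Gaussian initialization with any fixed gain fails unless the width is nearly quadratic in $T$. The separation in width between the two initializations is therefore exponential.

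## 1 Introduction

A recurrent network applies the same weight matrix at every time step, so signals and gradients tend to vanish or explode over long sequences (Bengio et al., 1994). Practitioners often respond by making this matrix orthogonal at initialization. The usual justification comes from linear models, or from mean-field calculations that take the width to infinity before the sequence length. Neither covers a nonlinear network that reads a sequence much longer than its width.

Hu, Xiao and Pennington (2020) proved a benefit of orthogonal initialization for deep *linear* networks with *independent* layers. In that model, orthogonal weights train at a width independent of the depth, while Gaussian weights need a width nearly linear in it. They were motivated by nonlinear networks, and they left open whether the benefit survives training in the recurrent setting.

This paper proves a separation for the standard tanh recurrent network, with both the nonlinearity and the weight sharing present.

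- **Signal propagation (Theorem 4.2).** At width $m=\mathrm{polylog}(T)$, the normalized Gram matrix of the hidden states matches its mean-field prediction at all times up to $T$.
- **Convergence (Theorem 4.1).** At such widths, gradient descent on all parameters converges linearly to zero loss. The rate is set by the least eigenvalue of the mean-field kernel. For long-memory tasks we bound this eigenvalue independently of $T$ (Proposition 4.3).
- **Gaussian weights (Theorem 5.1).** Consider a delay task, any fixed gain, and any sufficiently large width $m\le T^{2-2\kappa}$. For every learning rate, either the number of iterations or the norm of the weights must exceed $\exp(T^\kappa/10)$.

The first result is the main technical contribution. Known analyses of shared weights expose the matrix one direction per step, so they run out of randomness after $m$ steps. Relative accuracy is also essential: an early input leaves a trace of squared size about $1/T$ per neuron, far below an additive error such as $m^{-1/2}$. We show that, averaged over a window of steps, the nonlinearity acts on small states as a scalar damping. Errors are damped at least as fast as the signal, up to a small correction. The averaging holds for all states simultaneously, so it can be reused indefinitely.

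Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 treats orthogonal initialization and Section 5 treats Gaussian initialization.

## 2 Related Work

**Optimization of recurrent networks.** Allen-Zhu, Li and Song (2019) proved global convergence for Gaussian ReLU recurrent networks, with width and iteration count polynomial in $T$. Cayci and Eryilmaz (2024) reduced the dependence on the sample size for diagonal recurrent matrices. Their bounds are polynomial in $T$ for short memory and exponential in $T$ for long memory. Our assumptions differ from theirs. In particular, Allen-Zhu et al. can train the recurrent matrix alone, whereas we train all parameters and the readout drives the decrease of the loss. Our step from a Gram matrix bound to convergence follows Nguyen (2021), in the lazy scaling of Chizat et al. (2019).

**Orthogonal initialization.** Its benefits in feedforward networks were studied by Saxe et al. (2014), Pennington et al. (2017) and Hu et al. (2020). Du and Hu (2019) and Shamir (2019) treat the Gaussian linear case. White et al. (2004) and Henaff et al. (2016) analyzed memory in orthogonal *linear* recurrences. Mayer (2014) studied power-law forgetting in critical nonlinear reservoirs, and our inequality (6) is of that type. For Gaussian linear recurrences, instability appears at $T$ of order $\sqrt m$ (Bar et al., 2025; see also Seleznova, 2026). This mechanism underlies one half of Theorem 5.1.

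**Mean-field theory with shared weights.** The kernel recursion appears in Hermans and Schrauwen (2012) and Chen et al. (2018). Yang (2019) justified it for fixed $T$, and Agazzi et al. (2026) gave quantitative Gaussian limits. For approximate message passing, Li and Wei (2022) allow a number of iterations nearly linear in the dimension. The basic tool in this area is conditioning on past matrix–vector products (Bolthausen, 2014), which we use over short windows. For long times we combine the classical averaging principle for weakly nonlinear oscillations with Dvoretzky-type concentration and the large sieve.

## 3 Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. On the hidden space $\mathbb R^m$ we also use the *normalized* quantities
$$\langle u,v\rangle=\frac1m\sum_i u_iv_i,\qquad \|u\|_p=\Big(\frac1m\sum_i|u_i|^p\Big)^{1/p},\qquad \|u\|=\|u\|_2 .$$
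Scalar functions act on vectors entrywise. For $\Psi:\mathbb R^2\to\mathbb R$, let $\overline\Psi(u,v)=\frac1m\sum_i\Psi(u_i,v_i)$. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 3.2 Problem Setup

An input is a sequence $x=(x_1,\dots,x_T)$ of tokens in $\mathbb R^d$, with $|x_t|\le1$ and $T\ge2$. The network computes
$$h_t(x)=\tanh\big(Wh_{t-1}(x)+Bx_t\big),\qquad f(x)=\alpha\,a^\top\begin{pmatrix}h_T(x)/\sqrt{m\bar q}\\ 1\end{pmatrix}.\tag{1}$$
Here $\alpha>0$ and $\bar q\in(0,1]$ are normalization constants. The trainable parameters are $\theta=(W,B,h_0)$ and $a\in\mathbb R^{m+1}$.

Given sequences $x^1,\dots,x^n$ and labels $y_i\in[-1,1]$, we run gradient descent with a single learning rate $\eta$ on
$$\ell=\tfrac12\sum_i\big(f(x^i)-y_i\big)^2 .$$
The loss after $k$ iterations is $\ell(k)$. Initially $h_0=0$ and $B$ has iid $\mathcal N(0,1)$ entries. The matrix $W$ is independent of $B$. It is Haar distributed on $O(m)$ under *orthogonal initialization*, and has iid $\mathcal N(0,g^2/m)$ entries under *Gaussian initialization with gain $g$*.

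The mean-field kernel is defined by $K_0=0$ and
$$K_t(x,x')=\mathbb E\big[\tanh Z_t(x)\tanh Z_t(x')\big],\qquad \mathbb E\big[Z_t(x)Z_t(x')\big]=K_{t-1}(x,x')+x_t^\top x_t',\tag{2}$$
where $Z_t$ is a centered Gaussian process. Put $q_t(x)=K_t(x,x)$.

A periodic input can resonate with individual eigenvalues of $W$. The following condition limits this effect.

**Definition 3.1.** For $\mu\ge1$, a sequence is *$\mu$-flat* if, for every interval $I\subseteq\{1,\dots,T\}$ and every complex $z$ with $|z|=1$,
$$\Big|\sum_{t\in I}z^tx_t\Big|^2\le\mu^2\sum_{t\in I}|x_t|^2 .$$

A sequence with $p$ nonzero tokens is $\sqrt p$-flat, wherever those tokens lie. Moreover, *any* dataset can be made flat, as in Ailon and Chazelle (2009). Multiply the $t$-th token of every sequence by a common random sign, independently over $t$. This leaves (2) unchanged. By Hoeffding's inequality in Hilbert space, and a union bound over intervals and a grid of $z$ of mesh $T^{-2}$, all $n$ sequences become $C\sqrt{\log(nT/\delta)}$-flat with probability $1-\delta$.

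## 4 Long Memory and Fast Convergence from Orthogonal Initialization

Choose $\bar q$ with $\max_iq_T(x^i)\le\bar q\le1$. Define
$$H_{ij}=K_T(x^i,x^j)/\bar q+1,\qquad\lambda=\lambda_{\min}(H)\le 2 .$$

**Theorem 4.1.** *Let the training sequences be $\mu$-flat, and let $\lambda>0$ and $\delta\in(0,\frac12]$. Suppose*
$$m\ge\Big(\frac{2nd\mu\log(T/\delta)}{\lambda}\Big)^{C},\qquad \alpha\ge\frac{CT}{\sqrt{\bar q}}\Big(\frac n\lambda\Big)^{3/2},\qquad \eta\le\frac1{3n\alpha^2},\qquad \alpha|a(0)|\le1 .$$
*Under orthogonal initialization, with probability at least $1-\delta$, we have $\ell(0)\le5n$ and*
$$\ell(k)\le\big(1-\eta\alpha^2\lambda/4\big)^{2k}\,\ell(0),\qquad |\theta(k)-\theta(0)|\le1/T\qquad\text{for all }k\ge0 .$$

At the largest allowed learning rate, loss $\varepsilon$ is reached in $O\big(\frac n\lambda\log\frac n\varepsilon\big)$ iterations. The theorem rests on the following description of the network at initialization.

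**Theorem 4.2.** *Let $x,x'$ be $\mu$-flat, possibly equal. Let $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12]$, and suppose $m\ge(2d\mu\log(T/\delta)/\varepsilon)^C$. Under orthogonal initialization, with probability at least $1-\delta$,*
$$\big|\langle h_t(x),h_t(x')\rangle-K_t(x,x')\big|\le\varepsilon\sqrt{q_t(x)\,q_t(x')}\qquad\text{for all }t\le T .$$

The eigenvalue $\lambda$ hides no dependence on $T$ in the following two long-memory problems.

**Proposition 4.3.**

*(a) (Delay with distractors.) Fix $n$ prefixes of length $p$, no two of them equal up to sign. One may be zero. Extend them to length $T\ge\max(2p,4)$ by arbitrary tokens of norm at most $1/T$. Then one can take $\bar q=4/T$, and $\lambda$ is at least a positive number depending only on the prefixes.*

*(b) (Information spread over the whole sequence.) Let $x^i_t=\beta u^i_t/T$ with $|u^i_t|\le1$. Suppose the matrix $\big(\frac1T\sum_tu_t^{i\top}u^j_t\big)_{ij}$ has least eigenvalue $\lambda_0>0$, and $0<\beta^2\le c\lambda_0/n$. Then one can take $\bar q=\beta^2/T$, and $\lambda\ge\lambda_0/2$.*

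The proof is in Appendix A.6. With blank continuations in (a), the sequences are $\sqrt p$-flat. Width $(\log T)^{O(1)}$ and $O(\log\frac1\varepsilon)$ iterations then suffice, with constants depending on the prefixes. The labels are arbitrary and the prefixes may be linearly dependent, so a linear recurrent network generally cannot fit such data.

### 4.1 Proof of Theorem 4.1

Let $\Phi(\theta)$ be the matrix with columns $(h_T(x^i)/\sqrt{m\bar q},1)$. Apply Theorem 4.2 to all pairs, with $\varepsilon=\lambda/(4n)$ and failure probability $\delta/n^2$. At initialization this gives $\frac34\lambda I\preceq\Phi^\top\Phi\preceq\frac52nI$.

On the ball $|\theta-\theta(0)|\le1/T$ we have $\|W\|_{\rm op}\le1+1/T$ and $|h_t|\le\sqrt m$. For two points of this ball,
$$|\Delta h_t|\le(1+1/T)|\Delta h_{t-1}|+\sqrt m\,|\Delta W|+|\Delta B| .$$
Hence $\Phi$ is $M$-Lipschitz there, with $M=9T\sqrt{n/\bar q}$. On the smaller ball of radius $\sqrt\lambda/(10M)$ it follows that $\frac\lambda2I\preceq\Phi^\top\Phi\preceq3nI$.

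Put $b=\alpha a$, $\bar\eta=\eta\alpha^2$ and $\xi=\Phi^\top b-y$, so that $|\xi_0|\le3\sqrt n$. A gradient step satisfies
$$b_{k+1}=b_k-\bar\eta\,\Phi_k\xi_k,\qquad|\theta_{k+1}-\theta_k|\le\bar\eta\,\alpha^{-2}M|b_k||\xi_k| .$$
Assume that for all $j\le k$ the point $\theta_j$ lies in the smaller ball and $|\xi_j|\le(1-\bar\eta\lambda/4)^j|\xi_0|$. Then $\sum_{j\le k}\bar\eta|\xi_j|\le12\sqrt n/\lambda$, so $|b_j|\le23n/\lambda$ for $j\le k+1$. Since $\alpha^2\ge CM^2n^2/\lambda^3$,
$$|\theta_{k+1}-\theta_0|\le\frac{276\,Mn^{3/2}}{\alpha^2\lambda^2}\le\frac{\sqrt\lambda}{10M}.$$
Finally, $\xi_{k+1}=(I-\bar\eta\,\Phi_k^\top\Phi_k)\xi_k+(\Phi_{k+1}-\Phi_k)^\top b_{k+1}$, and therefore
$$|\xi_{k+1}|\le\Big(1-\frac{\bar\eta\lambda}2+\frac{\bar\eta M^2(23n/\lambda)^2}{\alpha^2}\Big)|\xi_k|\le\Big(1-\frac{\bar\eta\lambda}4\Big)|\xi_k| .$$
This closes the induction. $\square$

### 4.2 Proof of Theorem 4.2

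We build an explicit comparison trajectory and show that the true trajectory shadows it.

**Conventions.** Let $P$ be the least even integer above $C_0d\mu\log(T/\delta)/\varepsilon$, where $C_0$ is a large universal constant. We use three terms:

- A quantity is *polynomial* if it is at most $P^C$.
- An error is *negligible* if it is at most $P^Cm^{-c}$.
- An event is *likely* if it fails with probability at most $(TP)^Ce^{-P^2}$.

We intersect at most $(TP)^C$ likely events, so the total failure probability is below $\delta/2$. The width exceeds a sufficiently large fixed power of $P$.

Set $\zeta=P^{-5}$ and $\tau=P^{145}$. Then choose $1/\nu$, $1/q_*$ and $L$, in this order, each a sufficiently large fixed power of $P$. None of these parameters depends on $m$.

**Scalar facts.** Fix one sequence and write $\sigma_t^2=q_{t-1}+|x_t|^2\le2$. Then $q_t=V(\sigma_t^2)$, where $V(u)=\mathbb E\tanh^2(\sqrt uZ)$ and $Z\sim\mathcal N(0,1)$. Differentiation shows that $0\le V'\le1$. Taylor expansion, the inequality $\tanh^2y\le y^2/(1+\frac23y^2)$ and Jensen's inequality give
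$$V(u)=u-2u^2+O(u^3),\qquad\frac u{1+Cu}\le V(u)\le\frac u{1+2u/3}\qquad(0\le u\le2).\tag{3}$$

Let $\gamma_t=\sqrt{q_t}/\sigma_t\le1$, with $\gamma_t=1$ if $\sigma_t=0$, and let $\Gamma(s,t)=\gamma_{s+1}\cdots\gamma_t$. By (3), $1/q_t\le1/q_{t-1}+C$. Thus, for $r,s\le t$,
$$\gamma_t=1-\sigma_t^2+O(\sigma_t^4),\qquad q_s\le\sigma_s^2\le CTq_t,\tag{4}$$
$$q_t=\Gamma(r,t)^2q_r+\sum_{s=r+1}^t\Gamma(s-1,t)^2|x_s|^2 .\tag{5}$$
If $q_t=0$, all tokens and states up to time $t$ vanish. We ignore such times when dividing by $q_t$.

For real $y,y'$ with $\Delta=y-y'$,
$$(\tanh y-\tanh y')^2\le4\tanh^2(\Delta/2)\le\frac{\Delta^2}{1+\Delta^2/6}.$$
By Jensen's inequality, $\|h-h'\|^{-2}$ grows by at least $1/6$ whenever two states read the same token. After $L$ common tokens,
$$\|h-h'\|^2\le6/L .\tag{6}$$

**Two probabilistic lemmas.** A *word* of length $D$ is a sequence of tokens $x_t$ together with activations $\phi_t\in\{\tanh,\mathrm{id}\}$. It drives the recursion $h_t=\phi_t(Wh_{t-1}+Bx_t)$ from $h_0=0$. For two words, define $K_D$ by (2) with the respective activations. Words of different lengths are padded on the left with zero tokens.

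**Lemma 4.4 (Short times).** *Fix two words of length $D$, and let $m\ge(DP)^C$. It is likely that*
$$|\langle h_D,h_D'\rangle-K_D|\le(DP)^Cm^{-1/3},\qquad\|Wh_t\|_{10}\le C\|h_t\|\quad(t<D).$$

**Lemma 4.5 (Uniform averaging).** *Fix $\Psi:\mathbb R^2\to\mathbb R$ with $|\Psi(y)-\Psi(y')|\le(1+|y|+|y'|)|y-y'|$. It is likely that, simultaneously for all $u,v$ with $\|u\|,\|v\|\le1$,*
$$\Big|\frac1\tau\sum_{s=1}^\tau\overline\Psi(W^su,W^sv)-\mathbb E\Psi(Z,Z')\Big|\le C\tau^{-1/5}.$$
*Here $(Z,Z')$ is centered Gaussian, with covariance equal to the Gram matrix of $u,v$ under $\langle\cdot,\cdot\rangle$.*

These are proved in Appendices A.2 and A.3. In Lemma 4.5, the vectors $u$ and $v$ may depend on $W$ in any way.

**The comparison trajectory.** Call a time $t\ge1$ *loud* if $\sigma_t^2>q_*$, and *quiet* otherwise. Put $\bar h_0=0$. At a loud time, let $\bar h_t$ be the state of the network started from zero at time $\max(t-L,0)$. At a quiet time, put
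$$\bar z_t=W\bar h_{t-1}+Bx_t,\qquad\bar h_t=\gamma_t\bar z_t .$$

**Lemma 4.6.** *It is likely that $\|B\|_{\rm op}\le2\sqrt m$ and that the following hold for both sequences and all $t\le T$.*

1. $\big|\|\bar h_t\|^2-q_t\big|\le\nu q_t$.
2. *If $t$ is quiet, then $\|\bar h_t\|_{10}\le P^3\sqrt{q_t}$.*
3. *The ratio $\langle\bar h_t(x),\bar h_t(x')\rangle/\sqrt{q_t(x)q_t(x')}$ is within $\nu$ of a deterministic number $\kappa_t$ that does not depend on $m$.*

The proof is in Appendix A.4.

**Shadowing.** Fix one sequence and discard its leading zero tokens. Let $e_t=h_t-\bar h_t$ and $E_t=\|e_t\|/\sqrt{q_t}$, with $E_0=0$. We show by induction that $E_t\le\zeta$ for all $t$. At loud times $q_t\ge cq_*$, so (6) gives $E_t\le\zeta/4$.

Cut each maximal run of quiet times into consecutive blocks $(t,t']$. A block starting after time $t$ ends as soon as one of the following occurs, with priority in the order listed:

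- $\sum_{s=t+1}^{t'}|x_s|^2>\nu q_t$, and we call it an *input block*;
- $t'=t+\tau$, and we call it a *full block*;
- the run ends.

Define $w(s,t)=\Gamma(s,t)^2q_s/q_t$. By (5) it lies in $[0,1]$, and it is multiplicative over consecutive intervals. The next two claims hold on a likely event and are proved in Appendix A.5.

**Claim 4.7.** *If $E_t\le\zeta$, then $E_s^2\le w(t,s)E_t^2+C\tau P^9q_*$ for every $s$ in the block $(t,t']$. For an input block,*
$$E_{t'}^2\le w(t,t')E_t^2+\tfrac14\zeta^2\big(1-w(t,t')\big).$$

**Claim 4.8.** *If $E_t\le\zeta$ and $(t,t']$ is a full block, then*
$$E_{t'}^2\le w(t,t')E_t^2+C\zeta^2P^{-2}\big(1-\Gamma(t,t')^2\big).$$

Let $t$ be the end of an input block or a full block, and unroll these inequalities back to the start of the run. The terms from input blocks telescope to at most $\zeta^2/4$.

For full blocks, put $G_s=\Gamma(s,t)^2$, which is nondecreasing in $s$. By (4), $w(s',t)\le\min(1,CTG_{s'})$. Therefore
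$$\sum_{\text{full }(s,s']}\big(1-\Gamma(s,s')^2\big)w(s',t)\le\sum_{\text{full }(s,s']}(G_{s'}-G_s)\min\Big(\frac1{G_{s'}},CT\Big)\le\int_0^1\min\Big(\frac1G,CT\Big)dG\le C\log T .$$
It follows that
$$E_t^2\le\frac{\zeta^2}{16}+\frac{\zeta^2}4+\frac{C\zeta^2\log T}{P^2}\le\frac{\zeta^2}2 .$$
The first part of Claim 4.7 then gives $E_s\le\zeta$ throughout the next block. This completes the induction.

**Identifying the limit.** By shadowing and Lemma 4.6, for every $m\ge P^C$ it is likely that
$$\Big|\frac{\langle h_t(x),h_t(x')\rangle}{\sqrt{q_t(x)q_t(x')}}-\kappa_t\Big|\le C\zeta\qquad\text{for all }t\le T.$$
Keep $P$ and $T$ fixed, let $m\to\infty$, and apply Lemma 4.4 with $D=t$. The two likely events intersect, and $\kappa_t$ does not depend on $m$. Hence $\kappa_t$ is within $C\zeta$ of $K_t(x,x')/\sqrt{q_t(x)q_t(x')}$. Returning to the original width and using $2C\zeta\le\varepsilon$ proves the theorem. $\square$

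## 5 Failure of Gaussian Initialization Below Quadratic Width

We use the delay task of Proposition 4.3(a), with $n\ge2$ fixed prefixes followed by zero tokens. The first sequence is entirely blank. Its label $y_1$ is uniform on $[\frac12,1]$, independently of the initialization. The other labels are fixed, with $y_2\le-\frac12$. The readout starts at $a(0)=(u,0)$, where $u$ is independent of everything else and uniform on the sphere of radius $\sqrt{\bar q}/(10\alpha)$.

Theorem 4.1 covers exactly this setting, for example with $\bar q=4/T$ and $\alpha=T^2$ for large $T$. We now change only the law of $W$.

**Theorem 5.1.** *Fix $g>0$, $\kappa\in(0,\frac12]$ and $A>0$, and let $\alpha,\bar q\in[T^{-A},T^A]$. There are $m_0$ and $T_0$, depending on $g,\kappa,A$ and the prefixes, with the following property. Let $T\ge T_0$, $m_0\le m\le T^{2-2\kappa}$ and $S=\exp(T^\kappa/10)$. Under Gaussian initialization with gain $g$, with probability at least $0.9$, the following holds for every $\eta>0$: if $k\le S$ and the parameters have norm at most $S$ at iterations $0,\dots,k$, then $\ell(k)\ge1/32$.*

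The gain is fixed here. Gains that tend to $1$ with the width, and normalization by the realized spectral radius, are not covered. For $g\ge1$ the proof uses the blank example and the trainable initial state.

### 5.1 Proof of Theorem 5.1

Constants in this proof may depend on $g,\kappa,A$ and the prefixes. With the initial readout, $|f|\le0.1$ for all values of $\theta$. In particular $\ell(0)\ge1/32$.

**The case $g\ge1$.** Suppose first that $\eta\le S^{-3}$. While the parameters have norm at most $S$, the readout gradient has norm at most $T^CS$. In $S$ steps the readout moves by at most $T^C/S$. Hence $|f(x^1)|\le0.2$, and the loss stays above $1/32$.

Now let $\eta>S^{-3}$. Rider and Sinclair (2014) showed that the spectral radius $\rho_m$ of a real matrix with iid $\mathcal N(0,1/m)$ entries satisfies $(\rho_m-1)\sqrt{4m/\log m}\to1$ in probability. So with probability at least $0.99$, the $T$-th power of $W$ satisfies
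$$\|W^T\|_{\rm op}\ge(1+m^{-1/2})^T\ge S^5 .$$
The blank sequence keeps the state at zero, so
$$v:=\nabla_{h_0}f(x^1)=\alpha\,(W^T)^\top u/\sqrt{m\bar q}.$$
The direction of $u$ is uniform, so $|v|\ge T^{-C}S^5$ with conditional probability at least $0.99$.

At initialization, $\nabla_{h_0}\ell=v'-y_1v$, where $v$ and $v'$ do not depend on $y_1$. This vector has norm at least $|v|/T$ unless $y_1$ lies in an interval of length $2/T$. Outside that event, the first step gives $|h_0|\ge T^{-C}S^2>S$.

**The case $g<1$.** Fix $g<g_1<g_2<g_3<1$. Choose $D=O(\log m)$ with $m^3(g_1/g_2)^D\le1$.

Query $W$ along $j$ adaptively chosen orthonormal directions. The answers form an $m\times j$ matrix with iid $\mathcal N(0,g^2/m)$ entries. For $j\le p+D$, its norm is at most $g_1$ except with probability $e^{-cm}$. Apply this to the span of each training trajectory up to time $p+D$, and to the first $D$ steps of the $W$-orbit of each basis vector. With probability at least $0.99$ we obtain $\|W\|_{\rm op}\le3$ and
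$$|h_{p+D}(x^i)|\le\sqrt m\,g_1^D\le m^{-5/2},\qquad\|W^j\|_{\rm op}\le\sqrt m\,g_1^j\quad(j\le D).$$
In particular $\|W^D\|_{\rm op}\le g_2^D$, so $\|W^j\|_{\rm op}\le\sqrt m\,g_2^j$ for all $j$. The norm $|h|_*=\sup_{j\ge0}g_2^{-j}|W^jh|$ therefore satisfies
$$|h|\le|h|_*\le\sqrt m\,|h|,\qquad|Wh|_*\le g_2|h|_* .$$

Let $\theta'=(W',B',h_0')$ be within $m^{-C_1}$ of $\theta(0)$, where $C_1$ is large. The map from the parameters to $h_{p+D}$ is $m^C$-Lipschitz within distance $1$ of $\theta(0)$, so $|h_{p+D}|_*\le1/m$ at $\theta'$. On the convex set $\{|h|_*\le1/m\}$, the Jacobian of $h\mapsto\tanh(W'h)$ has induced $*$-norm at most
$$g_2+\sqrt m\,\big(m^{-C_1}+64m^{-2}\big)\le g_3 .$$
This map fixes $0$, so it contracts the set into itself. Consequently each $h_T(x^i)$, and its derivative in $\theta$, has norm at most $T^Cg_3^{T-p-D}\le e^{-cT}$ throughout this neighborhood.

Suppose $\eta\le S^3$. In $S$ steps with parameters of norm at most $S$, the point $\theta$ moves by at most $T^CS^6e^{-cT}<m^{-C_1}$. Thus $|f(x^1)-f(x^2)|\le T^CSe^{-cT}$, while $y_1-y_2\ge1$. The loss stays above $1/32$.

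Finally, suppose $\eta>S^3$. After one step, the last coordinate of $a$ equals $-\eta\alpha\sum_i(f(x^i)-y_i)$. The sum has magnitude at least $1/T$ except with probability $4/T$ over $y_1$. That coordinate then exceeds $S$ in magnitude.

None of the exceptional events depends on $\eta$. $\square$

## 6 Conclusion

An orthogonally initialized tanh recurrent network preserves the geometry predicted by mean-field theory for a time exponential in a power of its width. It can therefore be trained on long-memory tasks at polylogarithmic width, whereas Gaussian initialization fails below nearly quadratic width. The exponent in our width bound is large, and we have not optimized it. Our training guarantee is in the lazy regime. Whether the advantage persists when the recurrent matrix moves far from its initial value remains open.

## Appendix A: Proofs for Section 4

### A.1 Facts about Haar matrices

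We use the following concentration theorem (Meckes, 2019, Chapter 5). Let $Q$ be Haar distributed on $SO(j)$ or $U(j)$, with $j\ge3$, and let $F$ be $M$-Lipschitz in the Frobenius norm. Then
$$\Pr\big[|F(Q)-\mathbb EF(Q)|>t\big]\le2e^{-cjt^2/M^2}.\tag{7}$$

Suppose each coordinate of a random vector $y$ is subgaussian with scale $\sigma$, with arbitrary dependence between coordinates. Then $\mathbb E\|y\|_{20}^j\le(C\sigma\sqrt j)^j$ for $j\ge20$. Taking $j=P^2$ shows that it is likely that
$$\|y\|_{20}\le CP\sigma .\tag{8}$$

**Lemma A.1.** *Fix a measurable function $\varphi$ on the unit circle with $|\varphi|\le1$. It is likely that the average of $\varphi$ over the eigenvalues of $W$ is within $CP/\sqrt m$ of its average over the circle.*

*Proof.* We may assume that $\varphi$ is real and invariant under conjugation. Condition on $\det W$. The eigenangles $\vartheta_j$ in $(0,\pi)$ number $m/2+O(1)$. They form a determinantal process with kernel $\sum_j\psi_j(\vartheta)\psi_j(\vartheta')$, where the $\psi_j$ are orthonormal sines or cosines with distinct frequencies in $\frac12\mathbb Z_{\ge0}$ (Meckes, 2019, Chapter 3).

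By Parseval's identity, the intensity $\varrho=\sum_j\psi_j^2$ is within $C\sqrt m$ of the constant $m/2\pi$ in $L^2$. This controls the mean. For $|s|\le1$, Andréief's identity and the bound $\det(I+X)\le e^{\operatorname{tr}X}$, valid for symmetric $X\succ-I$, give
$$\mathbb E\,e^{s\sum_j\varphi(\vartheta_j)}=\det\Big(\int e^{s\varphi}\psi_i\psi_j\Big)_{ij}\le\exp\int(e^{s\varphi}-1)\varrho\le\exp\Big(s\int\varphi\varrho+Cs^2m\Big).$$
Chernoff's bound finishes the proof. $\square$

For an even polynomial $J$, divide the circle into $J$ equal arcs centered at the $J$-th roots of unity. A *band* is the union of an arc and its conjugate. Write $W=O\Lambda O^\top$, where $\Lambda$ is the real canonical form and $O$ is an independent Haar matrix. Each band $b$ determines a $\Lambda$-invariant subspace $\mathcal S_b$. By Lemma A.1, it is likely that all the dimensions $m_b=\dim\mathcal S_b$ lie in $[m/2J,\,3m/J]$.

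### A.2 Proof of Lemma 4.4

Condition on $B$ and carry out the $2D$ multiplications by $W$ in order. Orthonormalize the vectors being multiplied. When a vector lies in the span of its predecessors, choose an arbitrary new direction. This produces an $m\times2D$ matrix $U$ with orthonormal columns.

Given the past, each new column of $WU$ is uniform on the unit sphere orthogonal to the earlier columns. So $WU$ is a uniformly random frame independent of $B$. We may write
$$WU=G(G^\top G)^{-1/2},$$
where $G$ is a standard Gaussian matrix independent of $B$.

It is likely that $\|B\|_{\rm op}\le2\sqrt m$, and hence $\|h_t\|\le2D$. It is also likely that $\|G^\top G/m-I\|_{\rm op}\le C(\sqrt D+P)/\sqrt m$. For $t<D$ we then have $Wh_t=Ga_t$ and $Wh'_t=Ga'_t$, with $|a_t|\le2\|h_t\|$ and $|a'_t|\le2\|h'_t\|$. The Euclidean Gram matrix of $(a_t,a_t')$ is within $(DP)^Cm^{-1/2}$ of the normalized Gram matrix of $(h_t,h'_t)$.

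Chevet's inequality and Gaussian concentration show that it is likely that
$$\sup_{|a|\le1}\|Ga\|_{10}\le C+C(\sqrt D+P)m^{-1/10}\le C.$$
This proves the second assertion.

For fixed $a,a'$ of norm at most $4D$, the quantity $\langle\phi_t(Ga+Bx_t),\phi'_t(Ga'+Bx'_t)\rangle$ is an average of iid variables with subexponential norm at most $CD^2$. Apply Bernstein's inequality on a net of mesh $1/m$. It is likely that this quantity is within $(DP)^Cm^{-1/3}$ of its expectation, uniformly in $a,a'$ and $t$. The same holds for each word paired with itself. Thus the empirical $2\times2$ Gram matrices satisfy the defining recursion of $K_t$ up to an error $\xi=(DP)^Cm^{-1/3}$ per step.

It remains to propagate these errors. The variance maps are $1$-Lipschitz, so the diagonal errors are at most $D\xi$. Gaussian integration by parts shows that $\mathbb E[\phi(Z)\tilde\phi(Z')]$ has derivative $\mathbb E[\dot\phi(Z)\dot{\tilde\phi}(Z')]\in[0,1]$ in the covariance, where dots denote derivatives. Its derivative in the variance of $Z$ is $\frac12\mathbb E[\ddot\phi(Z)\tilde\phi(Z')]=O(D)$, and likewise for $Z'$. The off-diagonal error is therefore at most $CD^3\xi$. $\square$

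### A.3 Proof of Lemma 4.5

Take $J=\tau$, and condition on a $\Lambda$ whose bands have the likely dimensions. Treat the pair $O^\top u,O^\top v$ as a matrix $U\in\mathbb R^{m\times2}$, with $\|U\|^2=\|u\|^2+\|v\|^2\le2$. We must control
$$X(O,U)=\frac1\tau\sum_{s=1}^\tau\overline\Psi(O\Lambda^sU)$$
uniformly in $U$. By Cauchy–Schwarz, $\overline\Psi$ is $C$-Lipschitz for $\|\cdot\|$ on bounded sets. The Gaussian expectation is also $C$-Lipschitz in $U$.

Call a band *heavy* if the component of $U$ in it has squared norm above $\tau^{-1/2}$. There are at most $2\sqrt\tau$ heavy bands. They span a subspace $\mathcal S$ of dimension at most $6m/\sqrt\tau\le m/2$. There are at most $2^\tau$ possibilities for $\mathcal S$, and we fix one. Write $U=U'+U''$, with the columns of $U'$ in $\mathcal S$ and those of $U''$ in $\mathcal S^\perp$. Let $\Sigma'$ and $\Sigma''$ be their Gram matrices, so that $U$ has Gram matrix $\Sigma'+\Sigma''$.

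We use the following coupling twice. Take a pair with bounded Gram matrix $\Sigma$, and rotate it uniformly inside a subspace of codimension $j\le m/2$. The result can be coupled with $G\Sigma^{1/2}$, where $G$ is an $m\times2$ standard Gaussian matrix, at root mean square distance $C\sqrt{(j+1)/m}$. To see this, project $G$ onto the subspace and take $\sqrt m$ times its polar factor.

**The light part.** Let $\pi(\vartheta)=\sum_{s=1}^\tau c_se^{is\vartheta}$ with $\sum_s|c_s|^2=1$. As in Gallagher (1967), each arc $I$ satisfies
$$\sup_I|\pi|^2\le\frac1{|I|}\int_I|\pi|^2+2\int_I|\pi\pi'| .$$
Summing gives $\sum_I\sup_I|\pi|^2\le C\tau$. By the spectral theorem, each column $u''$ of $U''$ satisfies $\|\sum_sc_s\Lambda^su''\|^2\le C\sqrt\tau$. Equivalently, the matrix with columns $\Lambda^su''$ has squared operator norm at most $Cm\sqrt\tau$. So for every matrix $Y$,
$$\sum_{s=1}^\tau\|Y\Lambda^sU''\|^2\le C\sqrt\tau\,|Y|^2 .\tag{9}$$

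In law, $O=O_0Q$, where $O_0$ is Haar and $Q$ is an independent Haar element of $SO(\mathcal S^\perp)$, extended by the identity on $\mathcal S$. By (9) and Cauchy–Schwarz, $X$ is $C\tau^{-1/4}$-Lipschitz in $Q$. Define
$$\Psi_{\Sigma''}(y)=\mathbb E\Psi(y+\xi),\qquad\xi\sim\mathcal N(0,\Sigma'').$$
By the coupling, applied for each $s$, the mean $\mathbb E_QX$ is within $C\tau^{-1/4}$ of $\frac1\tau\sum_s\overline{\Psi_{\Sigma''}}(O\Lambda^sU')$.

Put $\epsilon=C_1\tau^{-1/4}\sqrt{\log\tau}$, with $C_1$ large. By (7),
$$\Big|X(O,U)-\frac1\tau\sum_s\overline{\Psi_{\Sigma''}}(O\Lambda^sU')\Big|\le2\epsilon\tag{10}$$
except with probability $2\tau^{-cC_1^2m}$. The set of $U$ whose heavy space is $\mathcal S$ has a $1/\tau$-net of size $\tau^{Cm}$. So (10) holds on the whole net, except with probability $2e^{-m}$.

**The heavy part.** Fix a bounded pair $Y$ in $\mathcal S$ with Gram matrix $\Sigma'$, and fix a bounded $\Sigma''$. The law of $OY$ is unchanged if $O$ is drawn from $SO(m)$. The map $O\mapsto\overline{\Psi_{\Sigma''}}(OY)$ is $C$-Lipschitz. By the coupling, its mean is within $Cm^{-1/2}$ of the expectation of $\Psi$ under $\mathcal N(0,\Sigma'+\Sigma'')$.

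By (7), a deviation of size $\epsilon$ has probability at most $2\tau^{-cC_1^2m/\sqrt\tau}$. A $1/\tau$-net for $(Y,\Sigma''^{1/2})$ has size at most $\tau^{Cm/\sqrt\tau}$. So the deviation is at most $C\epsilon$ for all $(Y,\Sigma'')$, except with probability $2e^{-m/\sqrt\tau}$.

Apply this to $Y=\Lambda^sU'$, which lies in $\mathcal S$ and has Gram matrix $\Sigma'$. Combine it with (10), extend from the net by Lipschitz continuity, and take a union bound over $\mathcal S$. Since $\epsilon\le C\tau^{-1/5}$, the lemma follows. $\square$

### A.4 Proof of Lemma 4.6

We first show that a vector computed from $W$ in few steps decorrelates under high powers of $W$. For a Laurent polynomial $F$ with real coefficients, let $F^\flat$ be its Fejér mean of degree $N$, and let $F^\sharp=F-F^\flat$. Write $|F|_\infty$ for the maximum modulus on the unit circle. Then $|F^\sharp|_\infty\le2|F|_\infty$.

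**Lemma A.2.** *For polynomial $R\ge1$ and $1/\rho\ge1$, there is a polynomial $N$ with the following property. Let $v,v':O(m)\to\mathbb R^m$ be fixed maps, bounded by $R$ in $\|\cdot\|$ and $R$-Lipschitz from $\|\cdot\|_{\rm op}$ to $\|\cdot\|$. Let $F$ be fixed, of any degree, with $|F|_\infty\le R$. It is likely that:*

*(a) $|\langle v'(W),F^\sharp(W)v(W)\rangle|\le\rho$;*

*(b) $F^\sharp(W)v(W)=y+y'$, where $\|y'\|\le\rho$ and $\|y\|_{20}\le CP|F|_\infty(\|v(W)\|+1)$.*

*Proof.* Use $J$ arcs, with $J$ chosen below. Let $\tilde\Lambda$ be obtained from $\Lambda$ by moving each eigenvalue to the center of its arc.

For the two bands centered at $\pm1$, let $Q_b$ be Haar on $SO(\mathcal S_b)$. For any other band, identify $\mathcal S_b$ with $\mathbb C^{m_b/2}$ so that $\Lambda$ is diagonal with entries in the upper arc, and let $Q_b$ be Haar unitary. Take the $Q_b$ independent, and put $Q=\bigoplus_bQ_b$. Then $Q$ commutes with $\tilde\Lambda$.

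We may represent $W=OQ\Lambda Q^\top O^\top$. The matrix $\tilde W=O\tilde\Lambda O^\top$ does not depend on $Q$, and $\|W-\tilde W\|_{\rm op}\le\pi/J$. Put $\tilde v=v(\tilde W)$ and $\tilde v'=v'(\tilde W)$, and define
$$y=F^\sharp(W)\tilde v-\mathbb E_Q\big[F^\sharp(W)\big]\tilde v .$$

On each band, $\mathbb E_Q[F^\sharp(W)]$ acts as multiplication by the average of $F^\sharp$ over the eigenvalues in the corresponding arc $I$. By Lemma A.1, this average is $|I|^{-1}\int_IF^\sharp$ up to a negligible error. Fejér convolution is self-adjoint, and the Fourier coefficients of $\mathbf 1_I$ are $O(1/|j|)$. Hence
$$\Big|\int_IF^\sharp\Big|=\Big|\int F\,(\mathbf 1_I-\mathbf 1_I^\flat)\Big|\le CRN^{-1/2}.$$
Up to a negligible error, the remainder $y'=F^\sharp(W)v(W)-y$ therefore has norm at most $CR^2(J^{-1}+JN^{-1/2})$. Choose $J$ and then $N$ so that this is below $\rho/(10R)$, and so that $J\ge100R^3/\rho$.

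Condition on $(O,\Lambda)$, and let $\Pi_b$ be the projection onto $O\mathcal S_b$. For any fixed vector $u$, the variable $u^\top y$ is a sum of independent centered functions of the $Q_b$. Their Lipschitz constants are at most $C|F|_\infty|\Pi_bu||\Pi_b\tilde v|$. By (7), $u^\top y$ is subgaussian with squared scale
$$C|F|_\infty^2\sum_b|\Pi_bu|^2\,|\Pi_b\tilde v|^2/m_b .\tag{11}$$

For $u=\tilde v'/m$, this is at most $CR^6J/m$. So it is likely that $\langle\tilde v',y\rangle$ is negligible. Together with the bounds on $y'$ and on $v'(W)-\tilde v'$, this proves (a).

It is likely that $|\Pi_bu|^2\le2m_b/m$ for all bands and all standard basis vectors $u$, since the failure probability is at most $CmJe^{-cm/J}$. For these $u$, the quantity (11) is at most $C|F|_\infty^2\|\tilde v\|^2$. Now (8) proves (b). $\square$

**A representation of $\bar h_t$.** Fix $t$. Let $r\le t$ be the last loud time, or $0$ if there is none. Put $v_0=\bar h_r/\sqrt{q_r}$, with $v_0=0$ if $r=0$. Let $v_1,\dots,v_d$ be the columns of $B$. Then
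$$\frac{\bar h_t}{\sqrt{q_t}}=\sum_{j=0}^dF_j(W)v_j,$$
where
$$F_0(z)=\Gamma(r,t)\sqrt{q_r/q_t}\;z^{t-r},\qquad(F_j(z))_{j=1}^d=\frac1{\sqrt{q_t}}\sum_{s=r+1}^t\Gamma(s-1,t)\,z^{t-s}x_s .$$

By (5), $|F_0|_\infty\le1$. The weights $\Gamma(s-1,t)$ are nondecreasing in $s$, so each set $I_u=\{s\in(r,t]:\Gamma(s-1,t)>u\}$ is an interval. By (4) and (5),
$$\sum_{s\in I_u}|x_s|^2\le q_t\min(u^{-2},CT^2).$$
Integrating over $u$ and using flatness, we get for $|z|=1$
$$\Big(\sum_{j=1}^d|F_j(z)|^2\Big)^{1/2}\le\mu\int_0^1\min(u^{-1},CT)\,du\le C\mu\log T\le P .\tag{12}$$

**Part 3.** Use primes for the second sequence. The normalized inner product is a sum of $(d+1)^2\le P^2$ terms $\langle v_i,F(W)v_j'\rangle$, where $F(z)=F_i(1/z)F'_j(z)$ and $|F|_\infty\le P^2$.

Condition on $B$ with $\|B\|_{\rm op}\le2\sqrt m$. The vector $\bar h_r$ is bounded by $1$ and is $L$-Lipschitz in $W$. So Lemma A.2 applies with $R=C(P^2+L/\sqrt{q_*})$. Take $1/\rho$ polynomial and sufficiently large. Replacing each $F$ by $F^\flat$ then changes the sum by at most $\nu/4$.

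What remains is a deterministic linear combination, with polynomially many polynomially bounded coefficients, of the numbers $\langle v_i,W^sv'_j\rangle$ with $|s|\le N$. Up to a deterministic polynomial factor, each of these is the inner product of the final states of two words of length at most $L+N$. By Lemma 4.4, it equals its infinite-width value up to a negligible error. This proves part 3, with error at most $\nu/2$.

**Part 1.** Take the two sequences equal, and compute the infinite-width values. For $i\ge1$, the word producing $v_i$ consists of a single token with the identity activation. The recursion gives the value $0$ to $\langle v_i,W^sv_j\rangle$ for all $s\ge1$ and $j\ge0$. It gives the value $\delta_{ij}$ to $\langle v_i,v_j\rangle$ for $j\ge1$.

For $i\ge1$, the product $F_i(1/z)F_0(z)$ contains only positive powers of $z$. So the cross terms with $v_0$ vanish. Fejér means preserve constant coefficients, so the deterministic number is
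$$\frac1{q_t}\Big(\Gamma(r,t)^2\hat q_r+\sum_{s=r+1}^t\Gamma(s-1,t)^2|x_s|^2\Big),$$
where $\hat q_r$ is the infinite-width value of $\|\bar h_r\|^2$. Letting $m\to\infty$ in (6), by Lemma 4.4, gives $|\sqrt{\hat q_r}-\sqrt{q_r}|\le\sqrt{6/L}$. For $r>0$ we have $q_r\ge cq_*$. By (5) and the choice of $L$, the displayed number is within $\nu/2$ of $1$.

**Part 2.** Given $W$, the vector $\sum_{j\ge1}F_j(W)v_j$ is centered Gaussian. Its covariance is at most $P^2I$, by (12). By (8), it is likely that its $\|\cdot\|_{10}$ norm is at most $CP^2$.

It remains to show that $\|W^sv_0\|_{10}\le CP$ for $s=t-r\ge1$. Part 1 gives $\|v_0\|\le2$, so Lemma 4.4 covers $s\le N$.

For $s>N$, the monomial $z^s$ has Fejér mean zero. Lemma A.2(b) gives $W^sv_0=y+y'$, with $\|y\|_{20}\le CP$ and $\|y'\|\le\rho$. Given $W$, each coordinate of $W^sv_0$ is an odd, $R$-Lipschitz function of the Gaussian matrix $B$. It is therefore centered and subgaussian with scale $R$. By (8), it is likely that $\|W^sv_0\|_{20}\le CPR$, and then $\|y'\|_{20}\le CPR$. Hölder's inequality gives
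$$\|y'\|_{10}\le\|y'\|^{1/9}\|y'\|_{20}^{8/9}\le\rho^{1/9}(CPR)^{8/9}\le1,$$
provided $1/\rho$ was chosen large enough. A union bound over $t$ completes the proof. $\square$

### A.5 Proofs of Claims 4.7 and 4.8

Let $\chi(y)$ be the cube of the projection of $y$ onto $[-P^{11},P^{11}]$. Define
$$\Psi_1(y,y')=y'\big(y-\chi(y)/3\big),\qquad\Psi_2(y,y')=\min(y^2,P^2)\min(y'^2,P^2).$$
We work on the event of Lemma 4.6, together with the events of Lemma 4.5 for $\Psi_1/(CP^{22})$ and $\Psi_2/(CP^{22})$. Since $\tau^{-1/5}=P^{-29}$, the averaging error for both $\Psi_1$ and $\Psi_2$ is at most $CP^{-7}$. The rest of the argument is deterministic.

At a quiet time $s$,
$$e_s=D_sWe_{s-1}+r_s,\tag{13}$$
where
$$D_s=\operatorname{diag}\int_0^1\operatorname{sech}^2\big(\bar z_s+\omega We_{s-1}\big)\,d\omega,\qquad r_s=\tanh\bar z_s-\gamma_s\bar z_s .$$
We have $0\preceq D_s\preceq I$, and Lemma 4.6 gives $\|\bar z_s\|_{10}\le P^3\sigma_s$. By (4) and the bound $|\tanh y-y+y^3/3|\le C|y|^5$,
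$$\|r_s-\sigma_s^2\bar z_s+\bar z_s^3/3\|\le CP^{15}\sigma_s^5,\qquad\|r_s\|\le CP^9\sigma_s^3 .\tag{14}$$

*Proof of Claim 4.7.* Let $s$ lie in the block. Then $\Gamma(t,s)\ge1-C\tau q_*$. For $t<j\le s$ we have $\sigma_j^2\le q_*$ and $\sigma_j^2\le q_s/\Gamma(j-1,s)^2\le2q_s$. By (13) and (14),
$$\|e_s\|\le\|e_t\|+C\tau P^9q_*\sqrt{q_s}.$$
Divide by $\sqrt{q_s}$, square, and use $q_t/q_s=w(t,s)/\Gamma(t,s)^2$. This gives the first assertion.

For an input block, (5) gives $w(t,t')\le1/(1+\nu)$, so $1-w(t,t')\ge\nu/2$. Since $q_*$ is chosen after $\nu$, we may assume $C\tau P^9q_*\le\nu\zeta^2/8$. The second assertion follows. $\square$

*Proof of Claim 4.8.* Shift indices so that the block is $(0,\tau]$, and write $q$ for the value of $q_t$ at its start. Then $0<q\le q_*$.

In this proof, $o$ denotes a scalar or vector of size at most $P^C(\nu^{1/2}+q_*^{1/4})$, where $C$ does not depend on the choice of $\nu$ and $q_*$. That choice makes every such term smaller than $P^{-20}$.

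Put
$$u=\frac{\bar h_0}{\|\bar h_0\|},\qquad v=\frac{e_0}{\zeta\sqrt q},$$
so that $\|u\|=1$ and $\|v\|\le1$. In a full block, $\sum_s\|Bx_s\|\le2\sqrt{\tau\nu q}$. With Lemma 4.6, this gives for $1\le s\le\tau$
$$\sigma_s^2=q(1+o),\qquad\bar z_s/\sqrt q=W^su+o,\qquad\Gamma(0,\tau)^2=1-2\tau q(1+o).\tag{15}$$

Let $l_s=\|e_{s-1}\|^2-\|D_sWe_{s-1}\|^2\ge0$, and let $\mathcal L=\sum_sl_s$ be the total dissipation. By (13),
$$\|e_\tau\|^2=\|e_0\|^2-\mathcal L+2\sum_s\langle D_sWe_{s-1},r_s\rangle+\sum_s\|r_s\|^2 .\tag{16}$$
We will prove
$$\|e_\tau\|^2\le(1-2\tau q)\|e_0\|^2+C\tau q^2\zeta^2P^{-2}.\tag{17}$$

By (13) and (14), $\|e_s\|\le\sqrt q$ throughout the block. So the last two sums in (16) total at most $P^Cq^2$. If $\mathcal L\ge q^{3/2}$, then (17) follows at once, because $q\le q_*$.

Assume now that $\mathcal L<q^{3/2}$. Since $(I-D_s)^2\preceq I-D_s^2$, we have $\|e_s-We_{s-1}\|\le\sqrt{l_s}+\|r_s\|$. Summing, and using $\sum_s\sqrt{l_s}\le\sqrt\tau\,q^{3/4}$, gives
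$$\frac{We_{s-1}}{\zeta\sqrt q}=W^sv+o,\qquad\frac{D_sWe_{s-1}}{\zeta\sqrt q}=W^sv+o .\tag{18}$$

**The forcing averages out.** We have $|y^3-\chi(y)|\le|y|^5P^{-22}$ and $\|\bar z_s/\sqrt q\|_{10}\le2P^3$. The function $\chi$ is $3P^{22}$-Lipschitz. Hence (14) and (15) give
$$\big\|q^{-3/2}r_s-W^su+\chi(W^su)/3\big\|\le CP^{-7}.$$
Since $\|u\|=1$ and $\mathbb EZ^4=3$, the Gaussian expectation of $\Psi_1$ is
$$\langle u,v\rangle\,\mathbb E\big[Z^2-Z\chi(Z)/3\big]=O(P^{-22}).$$
By (18) and Lemma 4.5,
$$\Big|\sum_s\langle D_sWe_{s-1},r_s\rangle\Big|\le C\tau q^2\zeta P^{-7}=C\tau q^2\zeta^2P^{-2}.\tag{19}$$
Also, $\sum_s\|r_s\|^2=o\cdot q^2$.

**The error is damped as fast as the signal.** The function $1-\operatorname{sech}^4y$ increases with $|y|$ and equals $2y^2+O(y^4)$. Therefore
$$1-\operatorname{sech}^4y\ge2q(1-o)\min(y^2/q,P^2).$$
Applying Jensen's inequality to the integral that defines $D_s$, we get
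$$l_s\ge2q^2\zeta^2(1-o)\int_0^1\overline{\Psi_2}\Big(\frac{\bar z_s+\omega We_{s-1}}{\sqrt q},\ \frac{We_{s-1}}{\zeta\sqrt q}\Big)\,d\omega .$$
By (15) and (18), the two arguments are within $2\zeta$ of $W^su$ and $W^sv$. The function $\Psi_2$ is $CP^3$-Lipschitz, so replacing them costs at most $CP^3\zeta=CP^{-2}$. The Gaussian expectation of $\Psi_2$ is at least
$$\mathbb E[Z^2Z'^2]-CP^{-2}=\|v\|^2+2\langle u,v\rangle^2-CP^{-2}.$$
Lemma 4.5 now gives
$$\mathcal L\ge2\tau q^2\zeta^2\big(\|v\|^2-CP^{-2}\big)=2\tau q\|e_0\|^2-C\tau q^2\zeta^2P^{-2}.\tag{20}$$

Substituting (19) and (20) into (16) proves (17). Finally, divide (17) by $q_\tau\ge q/2$, and use the last relation in (15) to replace $2\tau q$ by $1-\Gamma(0,\tau)^2$. This is the claimed inequality. $\square$

### A.6 Proof of Proposition 4.3

**(a)** Regard $K_t$ as an $n\times n$ matrix. By (2), for either choice of sign,
$$\mathbb E\big(Z_t(x)\mp Z_t(x')\big)^2=\mathbb E\big(\tanh Z_{t-1}(x)\mp\tanh Z_{t-1}(x')\big)^2+|x_t\mp x'_t|^2 ,$$
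where $Z_0=0$. By induction, the variables $Z_p(x^i)$ of the nonzero prefixes are nonzero and pairwise distinct up to sign.

Write these variables as linear forms in a standard Gaussian vector. A linear relation among their hyperbolic tangents, restricted to a generic line, reads $\sum_i\xi_i\tanh(c_is)\equiv0$ with distinct nonzero $|c_i|$. Considering the complex pole nearest the origin shows that $\xi=0$ (cf. Sussmann, 1992). So $K_p$, restricted to the nonzero prefixes, has least eigenvalue $\lambda_p>0$.

The orthogonal projection of $\tanh Z_t(x^i)$ onto linear functions of the Gaussian process is $(1-q_t(x^i))Z_t(x^i)$. Hence
$$K_t\succeq\Delta_tK_{t-1}\Delta_t,\qquad\Delta_t=\operatorname{diag}\big(1-q_t(x^i)\big).$$

Fix a sequence, and let $q_t^\circ$ be its variances when the continuation is blank. By (3), $q^\circ_t\le3/(2(t-p))$ for $t>p$, and $q_t\le6/7$. Since $0\le V'\le1$, we have $q_t^\circ\le q_t\le q_t^\circ+1/T$. In particular $q_T\le4/T$.

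For a nonzero prefix, (3) also gives $(1-q_t^\circ)^2\ge(q^\circ_t/q^\circ_{t-1})\exp\big(-C(q^\circ_{t-1})^2\big)$ for $t>p$. Using (4),
$$\prod_{t=p+1}^T(1-q_t)^2\ge c\prod_{t=p+1}^T(1-q_t^\circ)^2\ge c\,\frac{q_T^\circ}{q_p}\ge\frac cT .$$
Therefore, for every $\xi\in\mathbb R^n$,
$$\xi^\top H\xi\ge c\lambda_p\sum_{i:\ \text{prefix }i\text{ is nonzero}}\xi_i^2+\Big(\sum_i\xi_i\Big)^2\ge\frac{c\lambda_p}n|\xi|^2 .$$
The last step uses that at most one prefix is zero.

**(b)** Here $q_t\le\sigma_t^2\le\beta^2/T$ for all $t$. Consequently,
$$\big|\mathbb E[\tanh Z_t(x)\tanh Z_t(x')]-\mathbb E[Z_t(x)Z_t(x')]\big|\le C\beta^4/T^2 .$$
Summing over $t$ shows that $K_T/\bar q$ is entrywise within $C\beta^2$ of the given Gram matrix. Hence $\lambda\ge\lambda_0-Cn\beta^2\ge\lambda_0/2$. $\square$
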